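# How Tightly Can a Label Distribution Loss Control the Absolute Error? Lower Bounds for Age Estimation with Gaussian Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Age estimators are often trained with a divergence from a Gaussian label distribution, but evaluated by mean absolute error (MAE). Akbari et al. (2021) bound the generalization error of the divergence and leave its link to MAE open. We study the best worst-case excess MAE that any decoder can guarantee from excess loss $\varepsilon$, with $K$ ages and label width $\sigma$.

For every Lipschitz $f$-divergence, this guarantee is at least $K/12$ once $K/\sigma$ exceeds an explicit threshold depending on the loss and on $\varepsilon$. For the Kullback–Leibler (KL) loss it is asymptotic to $c_*\sigma/\sqrt{\log(1/\varepsilon)}$, with $0.21<c_*<0.29$. This formula assumes padded outputs, $\sigma\gg\sqrt{\log(1/\varepsilon)}$, and $\sigma\sqrt{\log(1/\varepsilon)}\ll K\le\varepsilon^{-o(1)}$. In the same regime, the default Generalized Jeffries–Matusita (GJM) loss is worse by exactly $\sqrt2$. Finally, no GJM parameter admits a guarantee polynomial in $K$ and $\varepsilon$ uniformly in $\sigma$, whereas KL with geometric labels does.

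## 1. Introduction

Faces of neighboring ages look alike. Label distribution learning exploits this by replacing each age with a Gaussian probability vector (Geng, 2016; Gao et al., 2017). A network is trained to match this vector, and a decoder converts its output into an age.

Akbari et al. (2021) ask which loss should be used for the matching. Their bound for stochastic gradient descent improves with the Lipschitz constant and the maximum value of the loss, and they propose GJM as a replacement for KL. They close by identifying two missing steps: bounding the optimization error, and relating the loss to MAE.

We show that the second step limits what this program can achieve. Suppose that better generalization and optimization bounds certify a model to be within $\varepsilon$ of the smallest possible expected loss. We ask what this implies for MAE, even with the best decoder.

Our first contribution concerns Lipschitz losses. If the ratio of the Lipschitz constant to the maximum loss is too small, nearly optimal loss is compatible with an excess MAE proportional to the whole age range. For a trimmed KL loss, we locate the critical Lipschitz constant up to the square root of a logarithm.

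Our second contribution concerns KL and GJM. In an asymptotic regime with a wide age range and padded outputs, we determine the best guarantee, including its leading constant, and the point at which it changes from logarithmic to polynomial. Both favor KL over the default GJM loss. A separate construction rules out a uniform polynomial guarantee for every GJM parameter.

These are worst-case limits on guarantees derived from excess loss. They do not assert that a particular training run has a large MAE.

## 2. Related Work

The closest positive result is due to Imani et al. (2026), who extend Imani and White (2018). For Gaussian labels, they bound the error in the predicted *mean* by the square root of the KL loss, and they analyze the bias of that mean. MAE is minimized by the conditional *median*, which Gaussian smoothing does not preserve. Empirically, Paplhám and Franc (2024) find no significant advantage of specialized age losses over cross-entropy for pretrained models.

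Our question belongs to the theory of surrogate regret bounds (Bartlett et al., 2006). Ordinal regression is treated by Pedregosa et al. (2017) and Nowak-Vila et al. (2019). Frongillo and Waggoner (2021) and Bao and Takatsu (2024) prove square-root barriers for smooth and for proper losses as $\varepsilon\to0$ with a fixed label set. We track the dependence on $K$ and $\sigma$ and find stronger barriers. That a loss can discard conditional probabilities is known in binary classification (Bartlett and Tewari, 2007).

Logarithmic rates are classical in Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991), and we borrow from that literature the idea of matching low frequencies. Butucea and Tsybakov (2008) obtain sharp constants for smooth densities. Hall and Lahiri (2008) and Dattner et al. (2016) study quantile estimation. Our problem has no smoothness assumption on the age distribution, measures regret, and has an observation map that is nonlinear and depends on the loss. To our knowledge, Theorems 1–3 are new.

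## 3. Problem Formulation

The ages are $\mathcal L=\{1,\dots,K\}$. The output bins form an integer interval $\mathcal B$ with $\mathcal L\subseteq\mathcal B\subseteq\{1-K,\dots,2K\}$. Akbari et al. use $\mathcal B=\mathcal L$. We call the largest choice *padded*. All our lower bounds hold for every $\mathcal B$.

For $1\le\sigma\le K$, the label of age $a$ is
$$y_k(a)=Z_a^{-1}e^{-(k-a)^2/2\sigma^2},\qquad k\in\mathcal B,$$
where $Z_a$ normalizes the vector. A model $f$ maps an image to a probability vector $q$ on $\mathcal B$. A decoder $D$ maps $q$ to a real number.

For an age distribution $p$, define
$$\mathcal E_p(q)=\mathbb E_p\,\ell(q,y(a))-\min_{q'}\mathbb E_p\,\ell(q',y(a)),\qquad R_p(d)=\mathbb E_p|a-d|-\min_{d'}\mathbb E_p|a-d'|.$$
Write $p_x$ for the distribution of the age given the image $x$.

**Definition 1 (Best MAE Guarantee).**
$$\Delta_\ell(\varepsilon)=\inf_D\ \sup\Big\{\mathbb E_x R_{p_x}(D(f(x))):\ \mathbb E_x\mathcal E_{p_x}(f(x))\le\varepsilon\Big\},$$
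where the supremum is over data distributions and models. The decoder may depend on $\ell,\varepsilon,\sigma$ and $K$.

## 4. Preliminaries

The following quantity measures how strongly two distributions disagree about the best prediction.

**Definition 2 (Separation).** For probability measures $\mu,\mu'$ on $\mathbb R$,
$$S(\mu,\mu')=\sup_{u\le t\le v}\min\Big\{\mathbb E_\mu\big[|a-t|-|a-u|\big],\ \mathbb E_{\mu'}\big[|a-t|-|a-v|\big]\Big\}.$$
We call $(u,t,v)$ a witness.

For integer-valued ages, the witness $(j,j+\frac12,j+1)$ gives
$$p(a\le j)\ge\tfrac12+b,\quad p'(a\le j)\le\tfrac12-b\quad\Longrightarrow\quad S(p,p')\ge b.\tag{1}$$

**Lemma 1.** *Let $S_\ell(e)$ be the supremum of $S(p,p')$ over age distributions for which some $q$ satisfies $\mathcal E_p(q)\le e$ and $\mathcal E_{p'}(q)\le e$. Witnesses may be restricted to $[1,K]$, and for all $\varepsilon,e>0$,*
$$S_\ell(\varepsilon)\le\Delta_\ell(\varepsilon)\le S_\ell(e)+K\varepsilon/e.$$

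Write $\hat\mu(\xi)=\int e^{i\xi a}\,d\mu(a)$ and define the universal constant
$$c_*=\sup\{S(\mu,\mu'):\ \hat\mu=\hat\mu'\text{ on }[-1,1]\}.$$
By scaling, agreement on $[-\omega,\omega]$ implies $S\le c_*/\omega$.

**Lemma 2.** $0.21<c_*<0.29$.

All proofs are in the supplementary material. The symbols $c,C$ denote positive constants that depend at most on parameters declared fixed.

## 5. Loss Functions

Following Akbari et al., we consider $f$-divergences
$$\ell_h(q,y)=\sum_k y_k\,h(q_k/y_k),\qquad h\text{ convex},\quad h(1)=0.$$

**Lipschitz losses.** Their Theorem 1 assumes that $h$ is $\gamma$-Lipschitz. The maximum loss over all pairs of distributions is then $L=h(0)+h'(\infty)$. Put
$$\varphi(x)=h(0)-h(x)+h'(\infty)x.$$
This function is concave and nondecreasing. It satisfies $\varphi(0)=0$, $\varphi(1)=L$, $\varphi(x)\le2\gamma x$, and $\varphi(x)/x\to0$ as $x\to\infty$. Moreover,
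$$\ell_h(q,y)=L-\sum_k y_k\,\varphi(q_k/y_k).\tag{2}$$

**Power losses.** For $s\ge\frac12$, let $\ell_s$ have generator $(1-x^{1-s})/(1-s)$, interpreted as $-\log x$ at $s=1$. Thus $\ell_1$ is KL and $\ell_2$ is a $\chi^2$-divergence.

**GJM losses.** For $0<\alpha\le1$, let $\ell^{\rm GJM}_\alpha(q,y)=\sum_k|y_k^\alpha-q_k^\alpha|^{1/\alpha}$. The default choice $\alpha=\frac12$ equals $\ell_{1/2}$. For $\alpha<1$ the generator has unbounded slope at zero, so these losses need a separate analysis.

### Loss Function Properties

The minimizer of a power loss is a power mean of the labels (Amari, 2007).

**Lemma 3.** *Put $v_k=\sum_ap_a\,y_k(a)^s$, $N_p=(\sum_kv_k^{1/s})^s$ and $q_p=(v/N_p)^{1/s}$. For the loss $\ell_s$,*
$$\mathcal E_p(q)=N_p\,\ell_s(q,q_p),\qquad 1/K\le N_p\le(3K)^s.$$

The optimal output therefore sees $p$ through a Gaussian of variance $\sigma^2/s$. The default GJM loss smooths the age distribution with twice the variance that KL does.

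## 6. Limits of the MAE Guarantee

We first ask how small the Lipschitz constant can be.

**Theorem 1.** *(a) Let $h$ be $\gamma$-Lipschitz with $L>0$, and put $\Gamma=\lceil4\gamma/L\rceil$. Given $\varepsilon>0$, choose $\zeta\in(0,1)$ with $\zeta\varphi(1/\zeta)\le\varepsilon$, and set $r=\lceil\sigma\sqrt{2\log(1/\zeta)}\rceil$. Then*
$$K\ge11(2r+1)\,\Gamma(1+\log\Gamma)\quad\Longrightarrow\quad\Delta_{\ell_h}(\varepsilon)\ge K/12.$$

*(b) For the $\gamma$-Lipschitz trimmed KL generator $h(x)=-\log\frac{1+\gamma x}{1+\gamma}$,*
$$\Delta_{\ell_h}(\varepsilon)\le C\Big(\sigma+K\sqrt{\varepsilon+K/(\gamma\sigma)}\Big).$$

**Remark.** For the loss in (b), with $\gamma\ge2$ and $\varepsilon\le\frac12$, we have $\Gamma(1+\log\Gamma)\asymp\gamma$ and may take $\zeta=\varepsilon^2/\gamma$. The guarantee is of order $K$ when $\gamma\le cK/(\sigma\sqrt{\log(\gamma/\varepsilon)})$. It is $o(K)$ when $\gamma\gg K/\sigma\to\infty$ and $\varepsilon\to0$. Reducing $\gamma$ to improve the generalization bound thus eventually destroys the MAE guarantee.

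Our main result determines the guarantee for power losses.

**Theorem 2.** *Fix $s\ge\frac12$ and write $\Lambda=\log(1/\varepsilon)$. Consider a sequence of parameters with*
$$\varepsilon\to0,\qquad\log K=o(\Lambda),\qquad K/(\sigma\sqrt\Lambda)\to\infty,\tag{3}$$
*and put $\Omega=\sqrt{s\Lambda}/\sigma$.*

*(a) If $\Omega\to0$, then*
$$\Delta_{\ell_s}(\varepsilon)\ge(c_*-o(1))\,\frac{\sigma}{\sqrt{s\log(1/\varepsilon)}}.$$
*With padded bins, the matching upper bound holds.*

*(b) If $\limsup\Omega<\pi$, then $\liminf\Delta_{\ell_s}(\varepsilon)>0$.*

*(c) If $\liminf\Omega>\pi$ and the bins are padded, then eventually $\Delta_{\ell_s}(\varepsilon)\le\varepsilon^{c}$ for some $c>0$ depending on $\liminf\Omega$.*

Intuitively, an excess loss of $\varepsilon$ reveals the frequencies of $p$ up to $\Omega$. An integer-valued age is determined once $\Omega$ reaches $\pi$. Taking $s=\frac12$ and $s=1$ compares the two losses of Akbari et al.

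**Corollary 1.** *Assume (3) and padded bins. If $\sigma/\sqrt\Lambda\to\infty$, then*
$$\Delta_{\ell^{\rm GJM}_{1/2}}(\varepsilon)\big/\Delta_{\rm KL}(\varepsilon)\to\sqrt2.$$
*If instead $\Lambda/(\pi^2\sigma^2)$ converges to a number in $(1,2)$, the KL guarantee tends to zero while the GJM guarantee stays bounded away from zero.*

**Remark.** This is not an effect of scale. Multiplying either loss by a constant, or by a fixed power of $K$, changes $\Lambda$ only by a factor $1+o(1)$.

Tuning $\alpha$ does not remove the obstruction.

**Theorem 3.** *Fix $\alpha\in(0,1]$. There is $c>0$ such that, for all sufficiently large $\sigma$ and all $\sigma^2\le K\le\sigma^3$,*
$$\Delta_{\ell^{\rm GJM}_\alpha}\big(e^{-c\sqrt\sigma}\big)\ge\frac1{8\sigma^2}.$$
*In particular, no bound $\Delta(\varepsilon)\le CK^C\varepsilon^{1/C}$ holds uniformly in $\sigma$, $K$ and $\varepsilon$.*

## 7. The Effect of the Label Distribution

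Changing the shape of the labels does give a polynomial guarantee. The following is an application of the standard inverse correction for label noise (Natarajan et al., 2013).

**Proposition 1.** *Use labels $y_k(a)\propto\varrho^{|k-a|}$ with $0<\varrho<1$, whose variance before truncation is $\sigma^2=2\varrho/(1-\varrho)^2$. Then $\Delta_{\rm KL}(\varepsilon)\le K(1+2\sigma^2)\sqrt{2\varepsilon}$.*

## 8. Conclusion and Future Work

With Gaussian labels, a bound on the excess training loss can give much less control of MAE than its size suggests. Small Lipschitz constants can hide most of the age distribution, and power losses hide its high frequencies. In the regimes of Corollary 1, KL gives a strictly better guarantee than the default GJM loss.

Theorems 2 and 3 are asymptotic and give no numerical prediction for a particular benchmark. We have not determined a closed form for $c_*$, the sharp constant without padding, or the exact rate for $\alpha\ne\frac12$.

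# Supplementary Material

## A. Proofs of the Lemmas

**Proof of Lemma 1.** Take a witness of positive value $b$. By convexity, $R_p(d)\ge b$ for $d\ge t$, and $R_{p'}(d)\ge b$ for $d\le t$. A model that always outputs $q$ thus forces regret at least $b$ under one of the two distributions. This proves the lower bound. Also, $t$ lies between medians of $p$ and $p'$. Replacing $u,v$ by these medians does not decrease the value and gives a witness in $[1,K]$.

For the upper bound, fix $b>S_\ell(e)$ and $q$. For each $p$ with $\mathcal E_p(q)\le e$, consider the nonempty compact interval $\{d\in[1,K]:R_p(d)\le b\}$. If two of these intervals were disjoint, a point between them and the two medians would form a witness of value greater than $b$. Hence they intersect pairwise and have a common point. Let $D(q)$ be the leftmost such point, or $1$ if there is no such $p$.

By Markov's inequality, $\mathcal E_{p_x}(f(x))>e$ has probability at most $\varepsilon/e$. On that event the regret is at most $K$. ∎

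**Proof of Lemma 2.** *Upper bound.* We use Bernstein's theorem: there is an entire function $F$ of exponential type at most $1$ with $\sup_{x\in\mathbb R}\big||x|-F(x)\big|\le\beta=0.2801\ldots$ (Varga and Carpenter, 1985; Lubinsky, 2007).

Suppose $\hat\mu=\hat\mu'$ on $[-1,1]$, and take a witness of positive value. The function $B(x)=F(x-v)-F(x-u)$ is bounded on $\mathbb R$ and has type at most $1$. For $0<\eta<1$, the function $B((1-\eta)x)\big(\frac{\sin(\eta x/2)}{\eta x/2}\big)^2$ is integrable with spectrum in $[-1,1]$, by the Paley–Wiener theorem. Its integral against $\mu-\mu'$ therefore vanishes. Letting $\eta\to0$ gives $\int B\,d(\mu-\mu')=0$.

Put $A=\mathbb E_\mu[|a-v|-|a-u|]$ and $A'=\mathbb E_{\mu'}[|a-u|-|a-v|]$. It follows that $A+A'\le4\beta$. Writing $t=(1-\lambda)u+\lambda v$, convexity bounds the value of the witness by
$$\min\{\lambda A,(1-\lambda)A'\}\le\sqrt{\lambda(1-\lambda)AA'}\le\beta.$$

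*Lower bound.* Let $b=\pi/6$ and $G(z)=(z^2-b^2)\cos z$. Integrating $e^{i\xi z}/G(z)$ over centered squares of half-side $n\pi$, with $n\to\infty$, gives
$$\sum_{G(x)=0}e^{i\xi x}/G'(x)=0\qquad(|\xi|\le1).$$
Let $\mu'$ and $\mu$ be the normalized positive and negative parts of the measure with these masses $1/G'(x)$. They are reflections of each other, and $\hat\mu=\hat\mu'$ on $[-1,1]$.

With $x_j=(j+\frac12)\pi$, each part has mass
$$\frac1{2b\cos b}+\sum_{j\ge0}\frac1{x_j^2-b^2}=\frac{1+\sin b}{2b\cos b}.$$
The witness $(-b,0,b)$ therefore has value
$$b\,\frac{1-2bT\cos b}{1+\sin b},\qquad T=\sum_{j\ge0}\frac{(-1)^j}{x_j^2-b^2}.$$
The first three terms of the alternating series give $T<0.427$, so the value exceeds $0.213$. ∎

**Proof of Lemma 3.** For $s\ne1$, the expected loss is
$$\frac{1-\sum_kv_kq_k^{1-s}}{1-s}=\frac{1-N_p}{1-s}+N_p\,\ell_s(q,q_p).$$
For $s=1$, use the usual decomposition of cross-entropy. The bounds on $N_p$ follow from $p_a\,y_k(a)^s\le v_k\le1$, choosing $a$ with $p_a\ge1/K$. ∎

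## B. Proof of Theorem 1

**Part (a).** Note that $\Gamma\ge2$, since $L\le2\gamma$. Let $\lambda_m$ be the right derivative of $\varphi$ at $1/m$. Since $\varphi(1/\Gamma)\le L/2$, concavity gives
$$\frac L2\le\varphi(1)-\varphi(1/\Gamma)\le\sum_{m=2}^\Gamma\frac{\lambda_m}{m(m-1)}.$$
Hence we can fix $m\le\Gamma$ with $\lambda_m/m\ge L/(2(1+\log\Gamma))$.

Take $M=\lfloor K/(2r+1)\rfloor$ consecutive blocks of $2r+1$ ages, with centers $a_1<\dots<a_M$. Let $n=\lfloor M/3\rfloor$. The hypothesis gives $n\ge3\Gamma(1+\log\Gamma)$, and therefore
$$\frac3{4n}\cdot2\gamma\le\frac{\lambda_m}{4m}.\tag{4}$$

Choose $m$ of the middle $M-2n$ centers and call them heavy. Both $p$ and $p'$ put mass $1/(4m)$ on each heavy center. The remaining mass $\frac34$ is uniform on the first $n$ centers under $p$, and on the last $n$ centers under $p'$. Call these centers light.

The witness with $u=a_n$, $v=a_{M-n+1}$ and $t=(u+v)/2$ gives
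$$S(p,p')\ge(v-u)/4\ge K/12.$$

Let $q$ be the average of the labels of the heavy centers. By (2), its expected loss under either distribution is at most $L-\varphi(1/m)/4$.

Now let $q'$ be arbitrary, with mass $Q_j$ in block $j$. The label $y(a_j)$ has mass at most $e^{-r^2/2\sigma^2}\le\zeta$ outside that block. Apply Jensen's inequality inside and outside the block. Since $Y\varphi(Q/Y)$ is nondecreasing in both $Y$ and $Q$,
$$\sum_ky_k(a_j)\,\varphi\big(q'_k/y_k(a_j)\big)\le\varphi(Q_j)+\zeta\varphi(1/\zeta)\le\varphi(Q_j)+\varepsilon.$$
For heavy centers, use $\varphi(Q_j)\le\varphi(1/m)+\lambda_m(Q_j-1/m)$. For light centers, use $\varphi(Q_j)\le2\gamma Q_j$ and (4). The expected loss of $q'$ is then at least
$$L-\frac{\varphi(1/m)}4-\frac{\lambda_m}{4m}\Big(\sum_jQ_j-1\Big)-\varepsilon\ \ge\ L-\frac{\varphi(1/m)}4-\varepsilon.$$
Thus $q$ has excess loss at most $\varepsilon$ under both distributions, and Lemma 1 applies.

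**Part (b).** Up to a term independent of $q$, the loss is $-\sum_ky_k\log(q_k+y_k/\gamma)$. Define
$$\bar y=\max_{k,a}y_k(a)\le C/\sigma,\qquad\kappa=|\mathcal B|\bar y/\gamma,\qquad\tilde q_k=\frac{q_k+\bar y/\gamma}{1+\kappa},\qquad w=\sum_ap_a\,y(a).$$
The expected loss at $q$ is at least $-\sum_kw_k\log\tilde q_k-\kappa$. At $w$ it is at most $-\sum_kw_k\log w_k$. Hence $\mathrm{KL}(w\|\tilde q)\le\mathcal E_p(q)+\kappa$.

Let $D(q)$ be a median of $\tilde q$, and let $W_1$ be the Wasserstein distance. By Pinsker's inequality,
$$R_p(D(q))\le2W_1(p,w)+2W_1(w,\tilde q)\le C\sigma+CK\sqrt{\mathcal E_p(q)+\kappa}.$$
Average over images with Jensen's inequality and use $\kappa\le CK/(\gamma\sigma)$. ∎

## C. Proof of Theorem 2

Write $A\lesssim B$ for $A\le\varepsilon^{-o(1)}B$. By (3), this absorbs fixed powers of $K$. Call a quantity *negligible* if it is $O(\varepsilon^C)$ for every $C$. By (3), $e^{-cK^2/\sigma^2}$ is negligible. Let $Z=\sum_{k\in\mathbb Z}e^{-k^2/2\sigma^2}$, and fix $\theta\in(0,\frac14)$.

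### C.1. Hiding high frequencies

**Lemma 4.** *Along the sequence, let $\nu,\nu'$ be distributions on $\mathbb Z$ with $\hat\nu=\hat\nu'$ for $|\xi|\le(1+2\theta)\Omega$. Suppose $a/\sigma\to0$ in probability under both. Then there are age distributions $p,p'$, within total variation $o(1)$ of a common translate of $\nu,\nu'$, such that eventually $\mathcal E_{p'}(q_p)\le\varepsilon$.*

*Proof.* Multiply both distributions by $W(j)=e^{-j^2/2w^2}$, where $w=2\sigma/\theta$. This convolves their transforms with a Gaussian of variance $w^{-2}$. For $|\xi|\le(1+\theta)\Omega$, the new transforms therefore differ by at most
$$2e^{-w^2\theta^2\Omega^2/2}\le2\varepsilon.$$
Delete the negligible mass at $|j|>K/4$. The two remaining masses are $1-o(1)$, and they differ by $O(\varepsilon)$, as seen at $\xi=0$.

Normalize both measures and translate them to the center of $\mathcal L$. Then mix each with the uniform distribution on $\mathcal L$, giving the latter weight $1/K$. Call the results $p,p'$, and put $\delta=p-p'$. The support of $\delta$ is at distance at least $K/5$ from the ends of $\mathcal L$, and $|\hat\delta(\xi)|=O(\varepsilon)$ for $|\xi|\le(1+\theta)\Omega$.

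Let $v,v'$ be the vectors from Lemma 3. On the support of $\delta$, the quantity $Z_a/Z-1$ is negligible. Hence, up to a negligible error,
$$v_k-v'_k=Z^{-s}\,\mathbb E\big[e^{-ik\xi}\hat\delta(\xi)\big],\qquad\xi\sim\mathcal N(0,s/\sigma^2).$$
Since $\Pr(|\xi|>(1+\theta)\Omega)\le\varepsilon^{(1+\theta)^2/2}$, we obtain $|v_k-v_k'|=O(\varepsilon^{(1+\theta)^2/2})$.

For $k\in\mathcal L$, the uniform component gives $v_k\ge K^{-2}Z^{-s}$. For $k\notin\mathcal L$, let $k_0$ be the nearest end of $\mathcal L$. Every $a$ in the support of $\delta$ satisfies $(k-a)^2\ge(k-k_0)^2+K^2/25$. Comparing with the contribution of age $k_0$ to $v_k$ shows that $|v_k-v'_k|/v_k$ is negligible. Therefore
$$\max_k|v'_k/v_k-1|\lesssim\varepsilon^{(1+\theta)^2/2}.$$
The same bound holds for the coordinatewise ratios of $q_p$ and $q_{p'}$.

Adding $x-1$ to the generator leaves $\ell_s$ unchanged and makes the generator $O((x-1)^2)$ near $1$. Lemma 3 now gives $\mathcal E_{p'}(q_p)\lesssim\varepsilon^{(1+\theta)^2}$, which is eventually at most $\varepsilon$. ∎

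### C.2. Lower bounds

**Part (a).** Fix $\mu,\mu'$ whose transforms agree on $[-1,1]$, with a witness of value at least $c_*-\theta$. Dilate both measures and the witness by $1/\omega$, where $\omega=(1+2\theta)\Omega$.

Let $\kappa$ be the probability density proportional to $(\sin(\pi x/4)/x)^4$. Its spectrum lies in $[-\pi,\pi]$, so Poisson summation gives
$$\sum_{j\in\mathbb Z}\kappa(j-x)e^{i\xi j}=\hat\kappa(\xi)e^{i\xi x}\qquad(|\xi|\le\pi).$$
In particular, we may round $x$ to the integer $j$ with probability $\kappa(j-x)$. This rounding preserves agreement on $[-\omega,\omega]$ and moves each point by $O(1)$ in expectation.

The rounded distributions are tight at scale $1/\Omega=o(\sigma)$, so Lemma 4 applies. The two test functions of the witness are $2$-Lipschitz and bounded by $O(1/\Omega)$. Consequently,
$$S(p,p')\ge\frac{c_*-\theta}{(1+2\theta)\Omega}-O(1)-o(1/\Omega).$$
Apply Lemma 1, use $\Omega\to0$, and let $\theta\to0$.

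**Part (b).** Choose $\theta$ and $\omega_1<\pi$ so that eventually $(1+2\theta)\Omega\le\omega_1$. Note that $\sigma\to\infty$ in this case.

Take a nonzero, smooth, real, even, $2\pi$-periodic function vanishing on $[-\omega_1,\omega_1]$. Its Fourier coefficients are real and summable, with sum zero. Their normalized positive and negative parts are distinct distributions on $\mathbb Z$ whose transforms agree on $[-\omega_1,\omega_1]$.

After exchanging them if necessary, their distribution functions satisfy $F(j)>F'(j)$ at some integer $j$. Average each with the distribution on $\{j,j+1\}$ that gives $j$ the mass $1-(F(j)+F'(j))/2$. The new distribution functions at $j$ equal $\frac12\pm(F(j)-F'(j))/4$. Lemma 4, (1) and Lemma 1 finish the proof.

### C.3. Upper bounds

Assume padded bins and put $e=\varepsilon^{1-\theta}$. Suppose that $\mathcal E_p(q)\le e$ and $\mathcal E_{p'}(q)\le e$, and let $\delta=p-p'$.

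The generator of $\ell_s$ is pointwise nondecreasing in $s$. Hence Lemma 3 gives
$$\|\sqrt q-\sqrt{q_p}\|_2^2=\ell_{1/2}(q,q_p)\le\ell_s(q,q_p)\le Ke,$$
and likewise for $p'$. Since $x^{2s}$ is Lipschitz on $[0,1]$, it follows that
$$\|v/N_p-v'/N_{p'}\|_1\lesssim\sqrt e.$$

With padding, $\hat v(\xi)=G(\xi)\hat p(\xi)$ up to a uniformly negligible error, where
$$G(\xi)=Z^{-s}\sum_{k\in\mathbb Z}e^{-sk^2/2\sigma^2}e^{i\xi k}\ \ge\ Z^{-s}\sigma\sqrt{2\pi/s}\;e^{-\sigma^2\xi^2/2s}.$$
The inequality follows from Poisson summation, because every term on the dual side is positive. Thus
$$|\hat p(\xi)/N_p-\hat p'(\xi)/N_{p'}|\lesssim\sqrt e\;\varepsilon^{-\xi^2/2\Omega^2}.$$
At $\xi=0$, this bounds $|1/N_p-1/N_{p'}|$. Combining the two bounds gives
$$|\hat\delta(\xi)|\lesssim\varepsilon^{(1-\theta-\xi^2/\Omega^2)/2}.\tag{5}$$

**Part (c).** Choose $\theta$ so that eventually $\pi^2/\Omega^2\le1-2\theta$. Fourier inversion of (5) on $[-\pi,\pi]$ gives $\|\delta\|_1\lesssim\varepsilon^{\theta/2}$. By convexity $S(p,p)=0$, so $S(p,p')\le K\|\delta\|_1$. Lemma 1 yields $\Delta(\varepsilon)\lesssim\varepsilon^{\theta/2}$.

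**Part (a).** Put $\omega=(1-2\theta)\Omega$. Let $\chi$ be the even trapezoid that equals $1$ on $[-\omega,\omega]$ and vanishes for $|\xi|\ge(1-\theta)\Omega$. Define a real function $\rho$ on $\mathbb R$ by $\hat\rho=\chi\hat\delta$.

By (5), $\|\hat\rho\|_2\lesssim\varepsilon^{\theta/4}$. Also $\|\frac{d}{d\xi}\hat\rho\|_2\lesssim1$, because $|\frac{d}{d\xi}\hat\delta|\le2K$ and eventually $1/K\le\Omega\le1$. Carlson's inequality $\|\rho\|_1^2\le C\|\rho\|_2\|x\rho\|_2$ and Plancherel's theorem give $\|\rho\|_1\lesssim\varepsilon^{\theta/8}$.

Since $\int\rho=0$, its positive and negative parts $\rho_\pm$ have the same mass $m\lesssim\varepsilon^{\theta/8}$. The probability measures
$$\mu=\frac{p+\rho_-}{1+m},\qquad\mu'=\frac{p'+\rho_+}{1+m}$$
have equal transforms on $[-\omega,\omega]$. For witnesses in $[1,K]$, the test functions are bounded by $K$. Hence
$$S(p,p')\le(1+m)\,c_*/\omega+mK.$$
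Lemma 1 now gives
$$\Delta(\varepsilon)\le(1+m)\,\frac{c_*}{(1-2\theta)\Omega}+o(1),$$
where $m=o(1)$ uniformly in $p,p'$. Let $\theta\to0$. ∎

## D. Proof of Theorem 3

For $\alpha=1$, apply Theorem 1(a) with $\Gamma=2$ and $\zeta=\varepsilon/2$. Then $r=O(\sigma^{5/4})=o(K)$, as required.

Let $\alpha<1$. The loss is not analytic where $q_k=y_k(a)$. We arrange that, over a window of ages, this singularity affects fewer bins than there are ages. We then cancel those bins exactly and handle the others by polynomial approximation.

Write the loss as $2-\sum_kU(q_k,y_k)$, where $U(q,y)=q+y-|q^\alpha-y^\alpha|^{1/\alpha}$. Direct differentiation gives
$$\partial_qU(q,y)=g(y/q),\qquad g(z)=1+\operatorname{sgn}(z-1)\,|z^\alpha-1|^{1/\alpha-1}.$$
The function $g$ is an increasing continuous bijection of $(0,\infty)$, so $U$ is concave in $q$. For $q,y\le1$, Bernoulli's inequality gives
$$0\le U(q,y)\le(1+1/\alpha)\,y^\alpha.\tag{6}$$

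**Step 1: the central bins.** Translate the ages so that $0$ is a central age. Set
$$n=\lceil\sqrt\sigma\rceil,\qquad b=\lceil6\sigma\rceil,\qquad\eta=\sigma^{-2},\qquad J=\{b-n,\dots,b+n\}.$$
Give age $0$ the weight $1/g(4)$ and each age in $J$ the weight $\eta$. Call a bin *central* if $|k|\le\sigma^{4/3}$. For each central bin, let $q_k>0$ be the unique solution of
$$\frac{g(y_k(0)/q_k)}{g(4)}+\eta\sum_{a\in J}g(y_k(a)/q_k)=1.\tag{7}$$

Let $\mathbb D$ be the complex disc $|a-b|\le5n/4$. Poisson summation and Gaussian tails give $Z_a=\sigma\sqrt{2\pi}\,(1+O(e^{-c\sigma^2}))$ on $\mathbb D$ and at $a=0$. Therefore $t_k(a)=\log(y_k(a)/q_k)$ extends holomorphically to $\mathbb D$. Uniformly over central bins and $a\in\mathbb D$,
$$|t_k(a)-t_k(b)|\le\tau_k:=\frac{5n|k-b|}{4\sigma^2}+\frac1\sigma=o(1).\tag{8}$$

Equation (7) implies
$$y_k(0)/4\le q_k\le y_k(0)/3.5+y_k(b)/100.$$
Indeed, above the stated upper bound, (8) makes the left side of (7) at most $g(3.5)/g(4)+O(n\eta)<1$. The total central mass $Q$ of $q$ thus lies in $[\frac15,\frac13]$.

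**Step 2: counting singular bins.** Call a central bin *singular* if $|t_k(b)|\le\tau_k$. For such a bin, (8) shows that $y_k(a)/q_k\le2$ on $J$. Since $g'(4)>0$, equation (7) gives $y_k(0)/q_k=4+O(n\eta)$. Consequently,
$$t_k(b)=\frac{(k-k_0)\,b}{\sigma^2}+O(1/\sigma),\qquad k_0=\frac b2-\frac{\sigma^2\log4}{b}.$$
Here $|b-k_0|\le0.54\,b$. A singular bin therefore satisfies
$$|k-k_0|\le\frac{5n}{4b}\big(|k-k_0|+0.54\,b\big)+O(1).$$
For large $\sigma$, this gives $|k-k_0|\le0.7n$. There are at most $1.4n+1$ singular bins.

**Step 3: an almost invisible perturbation.** For $\delta\in\mathbb R^J$ and central $k$, put
$$e_k=\sum_{a\in J}\delta_a\,g(y_k(a)/q_k).$$
Require $e_k=0$ for every singular bin, and $\sum_a\delta_a(a-b)^i=0$ for $0\le i\le n/2$. These are at most $1.9n+2<|J|$ homogeneous linear conditions. Choose a nonzero solution, scaled so that $\max_a|\delta_a|=\eta$.

For a nonsingular central bin, (8) shows that $\operatorname{Re}t_k$ has constant sign on $\mathbb D$ and that $|\operatorname{Im}t_k|<1$. Hence $g(e^{t_k(a)})$ extends holomorphically to $\mathbb D$. Its modulus there is at most
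$$C\big(1+g(y_k(b)/q_k)\big)\le C'/\eta,$$
where the last inequality uses (7). By Cauchy's estimates, its Taylor polynomial at $b$ of degree $\lfloor n/2\rfloor$ has error $O(\eta^{-1}(4/5)^{n/2})$ on $J$. The moment conditions annihilate that polynomial. Therefore
$$\max_k|e_k|\le Cn(4/5)^{n/2}.\tag{9}$$

**Step 4: placing the median.** Some $j\in J$ satisfies $|\sum_{a\le j}\delta_a|\ge\eta/2$. Add two distant ages $\pm A$, where $A=\lfloor K/4\rfloor$. On the noncentral bins of the corresponding sign, set
$$q_k=x_\pm\,y_k(\pm A),$$
and give age $\pm A$ the weight $w_\pm=1/g(1/x_\pm)$.

Constrain $x_\pm>0$ so that $q$ sums to one. Since $Q\ge\frac15$, both are at most $1$. Since $Q\le\frac13$, as $(x_-,x_+)$ ranges over the admissible segment, $w_--w_+$ takes every value in $(-1/g(3/2),\,1/g(3/2))$. The total weight of $\{0\}\cup J$ is $1/g(4)+o(1)<1/g(3/2)$. We can therefore choose $x_\pm$ so that exactly half of the total weight lies at ages at most $j$.

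Call the resulting weight vector $w$. Its total weight $W$ satisfies $1/g(4)\le W\le4$. The distributions $p^\pm=(w\pm\delta)/W$ are nonnegative, and by (1), in one of the two orders their separation is at least
$$\eta/(2W)\ge1/(8\sigma^2).$$

**Step 5: near-optimality of $q$.** The expected loss of an output $q'$ under $p^\pm$ is $2-\Phi(q')/W$, where
$$\Phi(q')=\sum_{a,k}(w_a\pm\delta_a)\,U(q'_k,y_k(a)).$$
Let $\Phi_0$ retain only the following pairs: ages in $\{0\}\cup J$ with central bins, age $-A$ with negative noncentral bins, and age $A$ with positive noncentral bins. Every omitted pair has $|k-a|\ge\sigma^{4/3}/2$. By (6),
$$0\le\Phi-\Phi_0\le CKe^{-c\sigma^{2/3}}.$$

The function $\Phi_0$ is concave. Its partial derivatives at $q$ equal $1\pm e_k$ on central bins and $1$ on all other bins. Every probability vector $q'$ therefore satisfies
$$\Phi_0(q')\le\Phi_0(q)+2\max_k|e_k|.$$
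Together with (9) and $K\le\sigma^3$, this gives $\mathcal E_{p^\pm}(q)\le e^{-c\sqrt\sigma}$ for large $\sigma$. Lemma 1 completes the proof. ∎

## E. Proof of Proposition 1

Extend the labels to all $a\in\mathcal B$, and let $Y$ be the square matrix with columns $y(a)$. The matrix $(\varrho^{|k-a|})$ has a tridiagonal inverse. Its off-diagonal entries are $-\varrho/(1-\varrho^2)$, and its positive diagonal entries are at most $(1+\varrho^2)/(1-\varrho^2)$. Each normalizer is at most $(1+\varrho)/(1-\varrho)$. Hence
$$\|Y^{-1}\|_{1\to1}\le\Big(\frac{1+\varrho}{1-\varrho}\Big)^2=1+2\sigma^2.$$

Let $\tilde p=Y^{-1}q$, and let $D(q)$ minimize $\sum_a\tilde p_a|a-d|$ over $d\in[1,K]$. Since $\mathcal E_p(q)=\mathrm{KL}(Yp\|q)$, Pinsker's inequality gives
$$R_p(D(q))\le K\|\tilde p-p\|_1\le K(1+2\sigma^2)\sqrt{2\mathcal E_p(q)}.$$
Average over images with Jensen's inequality. ∎
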